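# Exact dating of rotational change points in large factor models

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far the localisation rate of the moving sum procedure of Barigozzi, Cho and Trapani can be improved for rotational changes, which leave the loading space intact. We consider a Gaussian panel of dimension $N$ and length $T\le N^2$ with short-memory factors. Under an identification condition, a fixed rotational change that alters the covariance can be dated exactly if and only if it moves a linear combination of the factors that is interpolable without error from their past and future. If no such combination exists, the moving sum rate is optimal for rescalings of the loadings. For a rescaling by $1+\kappa$, with one factor equal to $m$ times differenced white noise and $N\le T$, the threshold for exact dating is $\kappa\asymp N^{-1/12}$ if $m=1$ and $\kappa\asymp N^{-(m-1)/(2m)}$ if $m\ge2$. No factor process in our class has a threshold below $\sqrt{\log(T)/N}$, and factors obeying an exact lag relation attain this value when $N\le T^2$. The upper bounds allow unknown loadings and sub-Gaussian linear factors and errors.

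*Keywords:* data segmentation, factor model, minimax lower bound, linear interpolation

*MSC subject classification:* 62M10, 62H25, 62C20

## 1 Introduction

Change point analysis in large factor models usually starts from one reduction: a change in the loadings is treated as a change in the covariance of a few pseudo factors. Barigozzi, Cho and Trapani (2024), henceforth BCT, scan the outer products of the estimated pseudo factors with a moving sum (MOSUM). Their Theorem 3 locates the $j$-th change with error $O_P(d_j^{-2})$, where $d_j$ is the size of the jump in the covariance. Zhang, Cen and Cho (2026) carry the reduction over to tensor-valued data.

When the column space of the loadings changes, the date can be recovered exactly (Bai, Han and Shi, 2020; Duan, Bai and Han, 2023). The remaining changes are called *rotational*. For a rotational change of fixed size, the best bound that we know of is $O_P(1)$; see Baltagi, Kao and Wang (2017) and the classification of Duan, Bai and Han (2026). Gurdogan and Menz (2026) give a sharp condition for a regularised quasi-likelihood estimator, but it concerns the break fraction. Lower bounds for independent observations (Wang, Yu and Rinaldo, 2021) suggest that $d_j^{-2}$ cannot be improved for rotational changes.

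We show that this depends on the dynamics of the factors. In the model of BCT, a single stationary factor path runs through the change point. Undoing the change at the correct date restores this path, while undoing it at a wrong date distorts a few consecutive values. The distortion is detectable with certainty when those values can be reconstructed from the rest of the path. The reduction to covariances discards this information.

Our lower bounds hold in a Gaussian benchmark where only the date is unknown. Our upper bounds use principal components and assume sub-Gaussian linear processes. Throughout, $N\ge\sqrt T$.

1. For a fixed change with $d_j>0$ that meets an identification condition, the interpolation error of the factors decides whether exact dating is possible (Corollary 3). If this error has a nonsingular covariance, the rate of BCT is optimal for rescalings (Theorem 1).
2. For a single over-differenced factor and $N\le T$, we find the order of the smallest rescaling that can be dated exactly (Theorem 4). With one difference, the rate of BCT is optimal below $N^{-1/12}$, and the error drops to zero above it.
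3. For rescalings of smaller order than $\sqrt{\log(T)/N}$, no factor process in our class permits a better rate. This limit is attained when $N\le T^2$ (Theorem 5).

Several ingredients have a history. The interpolation theory is due to Kolmogorov (1941); see Rozanov (1967) for vector processes and Peña and Maravall (1991) for its connection with outliers. The lasting effect of an initial value in a moving average with a unit root is studied by Davis and Song (2011). Monitoring exact linear relations is the parity method of fault detection (Chow and Willsky, 1984). We are not aware of earlier versions of the dichotomy or the thresholds.

Section 2 gives the model and the estimators, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_1$ for the $\ell^1$-norm. The column space and pseudo-inverse of $A$ are $\mathrm{col}(A)$ and $A^+$. For a sequence $x$, let $\nabla x_t=x_t-x_{t-1}$. The sequence $\mathbf 1_t$ equals one at $t$ and zero elsewhere. Total variation distance and Kullback–Leibler divergence are TV and KL. Limits are taken as $T\to\infty$, and "w.h.p." means with probability tending to one.

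## 2 Procedures for exact dating

### 2.1 Model

We observe $X_1,\dots,X_T\in\mathbb R^N$ with
$$X_t=\Lambda g_t+e_t,\qquad g_t=A_jf_t\quad\text{for }k_j<t\le k_{j+1},\ 0\le j\le R,\tag{1}$$
where $k_0=0$, $k_{R+1}=T$ and $\{f_t\}$ is stationary in $\mathbb R^r$. This is the model of BCT. We take every $A_j$ to be invertible, so all changes are rotational. The numbers $r$ and $R$ are fixed, and $r$ is known.

Let $\Gamma(h)=\mathsf E(f_tf_{t-h}^\top)$ and $S(\theta)=\sum_h\Gamma(h)e^{-ih\theta}$. At $k_j$, the loading matrix is multiplied on the right by $B_j=A_{j-1}^{-1}A_j$. BCT measure this change by
$$d_j=\|A_j\Gamma(0)A_j^\top-A_{j-1}\Gamma(0)A_{j-1}^\top\|.$$
A *rescaling* is a change with $B_j=(1+\kappa)I$ and $0<\kappa\le1$, for which $d_j\asymp\kappa$.

Let $\Omega$ be the covariance of the error made in projecting $f_0$ linearly on $\{f_t:t\ne0\}$. Its kernel consists of the vectors $w$ for which $w^\top f_0$ can be interpolated without error. The decisive condition on a change $B$ is
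$$w^\top(B-I)\ne0\quad\text{for some }w\in\ker\Omega.\tag{2}$$
Equivalently, $\mathrm{col}(B-I)\not\subset\mathrm{col}(\Omega)$. By Kolmogorov's criterion, $\Omega$ is nonsingular if and only if $S^{-1}$ exists almost everywhere and is integrable; see Lemma A.4(a).

**Example 1.** Let $\{u_t\}$ be standard Gaussian white noise.

(i) For white noise, or a stable vector autoregression with nonsingular innovations, $\Omega$ is nonsingular and (2) never holds. The simulations of BCT use dynamics of this kind.

(ii) If $f_t=\nabla^mu_t$ with $m\ge1$, then $\Omega=0$. Over-differenced factors arise when a panel is differenced to remove idiosyncratic unit roots while the factor is stationary in levels. For $m=1$, $A_0=1$ and a rescaling at $k$,
$$u_0+\sum_{s=1}^tg_s=\begin{cases}u_t,&t\le k,\\(1+\kappa)u_t-\kappa u_k,&t>k.\end{cases}$$
The cumulated series has a level shift. Its size reveals the value $u_k$, which singles out $k$ among nearby dates.

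(iii) If $f_t=(u_t,u_{t-1}+u_{t-2})^\top$, then $f_{2,t}=f_{1,t-1}+f_{1,t-2}$ and again $\Omega=0$. Here there are fewer shocks than static factors, as in Bai and Ng (2007).

The processes in (ii) and (iii) satisfy Assumption 1 of BCT. In (iii), the required invertibility of the long-run covariance of the outer products follows from the linear independence of $1$, $1+\cos\theta$ and $\cos\theta+\cos2\theta$.

### 2.2 Methodology

Let $X$, $G$ and $E$ have rows $X_t^\top$, $g_t^\top$ and $e_t^\top$. Collect the $r$ leading left singular vectors of $X$ in $\hat V$, and let $\hat g_t^\top$ be the $t$-th row of $\sqrt T\hat V$. To undo a change $K$ at a candidate date $l$, put
$$z_t(l,K)=\hat g_t\ \text{ for }t\le l,\qquad z_t(l,K)=K^{-1}\hat g_t\ \text{ for }t>l.$$

For a single change in $\mathcal K_T=\mathbb Z\cap[T/4,3T/4]$, we use a standard least squares pilot. Let $\hat\Sigma_0$ and $\hat\Sigma_1$ average $\hat g_t\hat g_t^\top$ over the first and the last $\lfloor T/4\rfloor$ dates, and set
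$$\tilde k=\arg\min_{l\in\mathcal K_T}\Big\{\sum_{t\le l}\|\hat g_t\hat g_t^\top-\hat\Sigma_0\|_F^2+\sum_{t>l}\|\hat g_t\hat g_t^\top-\hat\Sigma_1\|_F^2\Big\}.\tag{3}$$
Ties, and steps that are undefined for a given sample, are resolved arbitrarily.

**Procedure I (general factors).** Start from pilot estimators $\tilde k_1<\dots<\tilde k_{\tilde R}$, such as those of BCT, with $\tilde k_0=0$ and $\tilde k_{\tilde R+1}=T$. Put $p=\lceil\log T\rceil$ and fix $j$. Let $\hat\Gamma_-(h)$ and $\hat\Gamma_+(h)$ be the uncentred sample autocovariances of $\hat g_t$ on $(\tilde k_{j-1},\tilde k_j]$ and $(\tilde k_j,\tilde k_{j+1}]$. Let $\hat K$ maximise $\mathrm{tr}(K)$ subject to
$$\max_{0\le h\le2p}\|K\hat\Gamma_-(h)K^\top-\hat\Gamma_+(h)\|\le T^{-1/5}.\tag{4}$$
Stack $z_t(l,\hat K)$, $\tilde k_j-p<t\le\tilde k_j+p$, in a vector $Z(l)$. Let $\hat\Sigma$ have blocks $\hat\Gamma_-(s-t)+p^{-1}\hat\Gamma_-(0)\mathbb I_{\{s=t\}}$ over the same dates. The refined estimator is
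$$\hat k_j=\arg\min_{|l-\tilde k_j|<p}\big\{Z(l)^\top\hat\Sigma^{-1}Z(l)+(l-\tilde k_j)^2\big\}.\tag{5}$$

**Procedure II (one factor, differenced $m$ times).** Here $r=R=1$ and $m$ is known. Put
$$n=\lceil N^{1/(2m)}\rceil,\qquad L=\lceil n^{1/3}\rceil\ \text{ if }m=1,\qquad L=\lceil n^{1/2}\rceil\ \text{ if }m\ge2.\tag{6}$$
Fix a smooth $W:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. On the grid $\mathcal N=n\mathbb Z\cap[T/8,7T/8]$, define the moving sums
$$M_i(s,b)=\sum_t(t-s)^i\,W\Big(\frac{t-s}{b}\Big)\hat g_t,\qquad i=0,1.$$
If $m=1$, take $\tilde k$ from (3). If $m\ge2$, let $s_1$ maximise $|M_0(s,n)|$ over $\mathcal N$, and take $\tilde k=s_1+M_1(s_1,2n)/M_0(s_1,2n)$. With $s_2$ the grid point nearest to $\tilde k$ and $\hat K=(\hat\Sigma_1/\hat\Sigma_0)^{1/2}$, set
$$\hat k=\arg\min_{|l-\tilde k|\le L}|U(l)|,\qquad U(l)=\sum_tW\Big(\frac{t-s_2}{n}\Big)z_t(l,\hat K).$$

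**Procedure III (exact lag relations).** Fix a lag order $p_0\ge1$, a bandwidth $\gamma$ and a threshold $\omega_T$. Put $Y_t=(\hat g_t^\top,\dots,\hat g_{t-p_0}^\top)^\top$ and
$$\varrho=\frac{\sqrt{\log T}}{\min(\sqrt N,T)},\qquad \mathcal T(k)=\frac{\big\|\big(\gamma^{-1}\sum_{t=k-\gamma+1}^kY_tY_t^\top+\varrho^2I\big)^{-1/2}Y_{k+1}\big\|}{1+\|Y_{k+1}\|}.\tag{7}$$
Starting from $\hat k_0=0$, let $\hat k_{j+1}$ be the first $k\in[\hat k_j+\gamma+p_0,T-1]$ with $\mathcal T(k)>\omega_T$. Stop when there is none, and let $\hat R$ be the number of dates found.

## 3 Theoretical properties

### 3.1 Assumptions

Fix $c_0\ge2$. We call a variable $z$ *standard sub-Gaussian* if it has mean zero, variance one and $\mathsf E\exp(z^2/c_0^2)\le2$.

**Assumption 1.** We have $f_t=\sum_{i\ge0}C_iu_{t-i}$ for fixed matrices $C_i\in\mathbb R^{r\times q}$, with $\sum_ii\|C_i\|<\infty$ and $\Gamma(0)$ positive definite. The coordinates of all the $u_t$ are i.i.d. and standard sub-Gaussian, with a fixed density bounded by $c_0$.

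**Assumption 2.** The loadings are deterministic. The eigenvalues of $N^{-1}\Lambda^\top\Lambda$ and the singular values of every $A_j$ lie in $[1/c_0,c_0]$.

**Assumption 3.** We have $\mathrm{Vec}(E)=\Theta z$ for a deterministic $\Theta$ with $\|\Theta\|\le c_0$. The vector $z$ has independent standard sub-Gaussian coordinates and is independent of $\{u_t\}$. Also, $\sum_s|N^{-1}\mathsf E(e_s^\top e_t)|\le c_0$ for every $t$.

**Assumption 4.** $N\ge\sqrt T$.

Assumptions 1–4 are in force throughout. They allow heteroscedastic errors with serial and cross-sectional dependence. The linearity, independence and tail conditions are stronger than the corresponding conditions of BCT, while Assumption 4 is slightly weaker than theirs.

The next assumption is used only for Procedure I. Let $\mathcal G=\{O:O\Gamma(h)O^\top=\Gamma(h)\text{ for all }h\}$.

**Assumption 5.** The $A_j$ are fixed, and $\mathrm{tr}(B_jO)<\mathrm{tr}(B_j)$ for all $O\in\mathcal G\setminus\{I\}$ and all $j$.

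Autocovariances determine $B_j$ only up to $\mathcal G$, and Assumption 5 selects a representative. It holds for every fixed rescaling, because each $O\in\mathcal G$ is similar to an orthogonal matrix. If $\mathcal G=\{\pm I\}$, it says that $\mathrm{tr}(B_j)>0$.

Some restriction is needed when $B_j$ is unknown. For Gaussian $f_t=(u_t,u_{t-1})^\top$, the change $\mathrm{diag}(-1,1)$ at $k$ gives the same law as the change $\mathrm{diag}(1,-1)$ at $k+1$.

**Definition 1.** In the *Gaussian benchmark*, the $u_t$ and $e_t$ are independent standard Gaussian vectors, $\Lambda^\top\Lambda=NI$, $R=1$, $A_0=I$ and $A_1=B$. We write $\mathsf P_k$ for the law of the data when $k_1=k$. Estimators may use $\Lambda$, $B$ and $\{C_i\}$. *Exact dating is possible* if some estimator satisfies $\min_{k\in\mathcal K_T}\mathsf P_k(\hat k=k)\to1$.

### 3.2 The interpolation criterion

Define
$$J_N(B)=\frac1{2\pi}\int_{-\pi}^{\pi}\mathrm{tr}\big[(B-I)^\top(S(\theta)+N^{-1}I)^{-1}(B-I)\big]\,d\theta.$$

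**Theorem 1.** *In the Gaussian benchmark there is a constant $c_1$, depending only on $c_0$ and $\{C_i\}$, such that for every estimator and every integer $1\le h\le T/4$,*
$$\max_{k\in\mathcal K_T}\mathsf P_k\big(|\hat k-k|\ge h/2\big)\ge\tfrac14\exp\{-c_1hJ_N(B)\}.$$
*If (2) fails, then $J_N(B)\le\|\Omega^+\|\,\|B-I\|_F^2$ for every $N$.*

Suppose that $S^{-1}$ is integrable and that $d_1\asymp\|B-I\|$, as for a rescaling. Then no estimator improves on the order $\min(d_1^{-2},T)$, however large $N$ is. In this case the rate of BCT is optimal.

**Theorem 2.** *Let Assumption 5 hold, and let $\min_j(k_{j+1}-k_j)/T$ be bounded away from zero. Suppose that the pilot satisfies $\mathsf P(\tilde R=R)\to1$ and $\tilde k_j-k_j=O_P(1)$ for all $j$. Then, for Procedure I and each $j$:*

*(a) $\hat k_j-k_j=O_P(1)$;*

*(b) if $B_j$ satisfies (2), then $\mathsf P(\hat k_j=k_j)\to1$.*

The procedure does not need to know whether (2) holds. Theorem 3(b) of BCT supplies a pilot under their assumptions. For one change in $\mathcal K_T$ with $d_1>0$, Lemma A.3 shows that (3) does so under ours. Together with the case $h=1$ of Theorem 1, this gives a dichotomy.

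**Corollary 3.** *In the Gaussian benchmark, let $B$ be fixed, with $d_1>0$ and Assumption 5 satisfied. Exact dating is possible if and only if (2) holds. In that case it is achieved without knowledge of $\Lambda$, $B$ or $\{C_i\}$. In particular, a fixed rescaling can be dated exactly if and only if $\int\mathrm{tr}(S(\theta)^{-1})\,d\theta=\infty$, where the integrand is infinite at singular $S(\theta)$.*

### 3.3 Thresholds for shrinking changes

We now let $\kappa$ depend on $T$. For $m\ge1$, put
$$\kappa_m^*=\begin{cases}N^{-1/12},&m=1,\\N^{-(m-1)/(2m)},&m\ge2.\end{cases}$$
In the notation of (6), $\kappa_m^*\asymp Ln^{1/2-m}$.

**Theorem 4.** *Let $r=R=1$ and $N\le T$, and let the change be a rescaling by $1+\kappa$ at $k\in\mathcal K_T$. Suppose that $f_t=\nabla^m\zeta_t$, where $m$ is fixed and $\{\zeta_t\}$ satisfies Assumption 1.*

*(a) If $\kappa/\kappa_m^*\to\infty$, then Procedure II satisfies $\mathsf P(\hat k=k)\to1$, uniformly in $k$.*

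*(b) In the Gaussian benchmark with $\zeta_t=u_t$, let $\kappa/\kappa_m^*\to0$. Then every estimator satisfies*
$$\min_{k\in\mathcal K_T}\mathsf P_k\big(|\hat k-k|\le\ell\big)\to0\tag{8}$$
*for $\ell=L$. If $m=1$, then (8) holds for every $\ell=o(\min(\kappa^{-2},T))$.*

The optimal error therefore falls from a positive power of $N$ to zero at $\kappa_m^*$.

The exponents can be read off Example 1(ii). The data reveal $\nabla^{m-1}\zeta_k$ with precision $n^{1/2-m}/\kappa$. Dating is exact when this precision, multiplied by the number of plausible dates, tends to zero. For $m=1$, there are about $\kappa^{-2}$ plausible dates. For $m\ge2$, the sum $M_1$ reduces their number to about $n^{3/2-m}/\kappa$ near the threshold.

The last result gives the limit over all factor processes. Let $\Pi_0$ be the orthogonal projection onto the space of vectors $w$ for which $w^\top f_t$ is almost surely a linear function of $f_{t-1},\dots,f_{t-p_0}$.

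**Theorem 5.** *(a) In the Gaussian benchmark, with any factor process satisfying Assumption 1, consider a rescaling with $\kappa=o(\sqrt{\log(T)/N})$. Then (8) holds for every estimator and every $\ell=o(\min(\kappa^{-2},T))$.*

*(b) In model (1), suppose that $\gamma/\log T\to\infty$, $\min_j(k_{j+1}-k_j)\ge\gamma+p_0$, $\omega_T\to\infty$ and*
$$\min_{1\le j\le R}\frac{\|\Pi_0(B_j-I)\|}{\omega_T\varrho}\to\infty.$$
*Then Procedure III satisfies $\mathsf P(\hat R=R\text{ and }\hat k_j=k_j\text{ for all }j)\to1$.*

Suppose that $\Pi_0\ne0$, as in Example 1(iii) with $p_0=2$, and that $N\le T^2$. Since $\omega_T$ may diverge arbitrarily slowly, the two parts match for rescalings at $\kappa\asymp\sqrt{\log(T)/N}$. Part (b) also covers the sign change $B_j=-I$, for which $d_j=0$.

## 4 Conclusions

The jump in the factor covariance does not by itself determine how well a rotational change can be dated. In the Gaussian benchmark, the MOSUM rate is optimal for rescalings when $S^{-1}$ is integrable. Otherwise, fixed rescalings can be dated exactly.

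The gains rely on the same factor path continuing through the change, as in (1). They need not survive if the factors restart in each regime. We have not determined the threshold for a general spectral density, the threshold in Theorem 4 for $N>T$, or the sharpness of Theorem 5 for $N>T^2$. The tuning of the procedures was chosen for the proofs, and their finite-sample behaviour has not been studied.

## Appendix A: Proofs

The positive constants $c$ and $C$ may change from line to line. They do not depend on $N$, $T$ or the change dates. Upper bounds are proved along arbitrary admissible sequences of dates, and hence hold uniformly over dates.

### A.1 Preliminary lemmas

We use the Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1). If $z$ has independent standard sub-Gaussian coordinates, then
$$\mathsf P\big(|z^\top Az-\mathsf Ez^\top Az|>x\big)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|)\}.\tag{A.1}$$
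The map $u\mapsto f$ is bounded on $\ell^2$. By truncating the moving average, (A.1) therefore also holds for any finite stack of the $f_t$, with a different $c$. Likewise it holds for $\mathrm{Vec}(E)$. A linear form in either vector, with coefficient vector $a$, is sub-Gaussian with scale $C\|a\|$.

**Lemma A.1.** *(a) For every interval $\mathcal I$, lag $h$ and $0<x\le1$,*
$$\mathsf P\Big(\Big\|\frac1{|\mathcal I|}\sum_{t\in\mathcal I}f_tf_{t-h}^\top-\Gamma(h)\Big\|>x\Big)\le Ce^{-c|\mathcal I|x^2},\qquad\mathsf E\Big\|\sum_{t\in\mathcal I}\big(f_tf_t^\top-\Gamma(0)\big)\Big\|^4\le C|\mathcal I|^2.$$
*Also, $\max_{1\le t\le T}\|f_t\|\le C\sqrt{\log T}$ w.h.p.*

*(b) For $w\ne0$, the density of $w^\top f_t$ is at most $C/\|w\|$. If $r=1$, the density of $\sum_{t=a}^bf_t$ is at most $C$ for all $a\le b$.*

*Proof.* For (a), apply (A.1) to each entry, with $\|A\|\le1$ and $\|A\|_F^2=|\mathcal I|$. Integrating the tail gives the moment bound, and a union bound gives the last claim.

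For (b), a linear form in the innovations has density at most $c_0/c$ if one of its coefficients has modulus at least $c$. Since $\Gamma(0)$ is positive definite, some finite block $[C_0,\dots,C_i]$ has rank $r$. Hence $w^\top f_t$ has a coefficient of modulus at least $c\|w\|$. Finally, if $C_{i_0}$ is the first nonzero coefficient, then $u_{b-i_0}$ enters $\sum_{t=a}^bf_t$ with coefficient $C_{i_0}$. ∎

The next lemma includes a uniform version of the rate in Bai (2003).

**Lemma A.2.** *We have $\hat g_t=Hg_t+\xi_t$ for a random matrix $H$, with the following properties.*

*(a) W.h.p., $\|H\|+\|H^{-1}\|\le C$ and $\max_t\|\xi_t\|\le C\varrho$.*

*(b) If $N\le T$, then $\xi_t=H_1\Lambda^\top e_t/N+\tilde\xi_t$, where $\|H_1\|=O_P(1)$ and $\sum_t\|\tilde\xi_t\|^2=O_P(1/N)$.*

*Proof.* By Lemma A.1(a), applied to the longest segment and to the whole sample, the eigenvalues of $G^\top G/T$ lie in $[c,C]$ w.h.p. A union bound over nets of the two unit spheres gives $\|E\|\le C(\sqrt N+\sqrt T)$ w.h.p. Moreover, w.h.p. and for all $t$,
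$$\|e_t\|\le C\sqrt N,\qquad\|\Lambda^\top e_t\|\le C\sqrt{N\log T},\qquad\|G^\top Ee_t\|\le C(N+\sqrt{NT})\sqrt{\log T}.$$
The first two bounds follow from (A.1) and sub-Gaussianity. For the third, condition on $G$ and let $b$ be one of its columns. The quadratic form $\sum_sb_se_s^\top e_t$ has mean at most $c_0N\max_s|b_s|$ in modulus. Its matrix has operator norm $\|b\|$ and Frobenius norm $\sqrt N\|b\|$, so (A.1) gives the bound.

Let $(\hat V,\hat D,\hat U)$ be the leading rank-$r$ singular value decomposition of $X=G\Lambda^\top+E$. By Weyl's inequality, the diagonal entries of $\hat D$ are of order $\sqrt{NT}$ w.h.p. Since $\hat V=X\hat U\hat D^{-1}$ and $\hat U=X^\top\hat V\hat D^{-1}$, the representation holds with
$$H=\sqrt T\hat D^{-1}\hat U^\top\Lambda,\qquad\xi_t=\sqrt T\hat D^{-2}\hat V^\top(G\Lambda^\top e_t+Ee_t).\tag{A.2}$$
Substituting for $\hat V$ in the last term gives
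$$\|\xi_t\|\le\frac C{N\sqrt T}\Big(\sqrt T\|\Lambda^\top e_t\|+\frac{\|G^\top Ee_t\|}{\sqrt T}+\frac{\|E\|^2\|e_t\|}{\sqrt{NT}}\Big)\le C\varrho.$$
Clearly $\|H\|\le C$. The identity $I=T^{-1}\sum_t\hat g_t\hat g_t^\top=H(G^\top G/T)H^\top+o_P(1)$ bounds $H^{-1}$.

For (b), take $H_1=N\sqrt T\hat D^{-2}\hat V^\top G$ in (A.2). We have $\mathsf E\|E^\top G\|_F^2\le CNT$, so
$$\|E^\top\hat V\|\le C(NT)^{-1/2}\big(\sqrt N\|E^\top G\|+\|E\|^2\big)=O_P(\sqrt N+\sqrt{T/N})=O_P(\sqrt N).$$
Therefore $(\sum_t\|\tilde\xi_t\|^2)^{1/2}\le C\|E^\top\hat V\|\,\|E\|/(N\sqrt T)=O_P(N^{-1/2})$. ∎

In particular, w.h.p.,
$$\max_{s,t}\|\hat g_s\hat g_t^\top-Hg_sg_t^\top H^\top\|\le CT^{-1/4}\log T.\tag{A.3}$$

**Lemma A.3.** *If $R=1$, $k_1\in\mathcal K_T$ and $d_1\ge T^{-1/6}$, then (3) satisfies $\tilde k-k_1=O_P(d_1^{-2})$.*

*Proof.* By (A.3) and Lemma A.1, $\hat\Sigma_i=HA_i\Gamma(0)A_i^\top H^\top+o_P(d_1)$. Hence $\hat\delta=\hat\Sigma_1-\hat\Sigma_0$ satisfies $\|\hat\delta\|_F\ge cd_1$ w.h.p. The criterion at $k_1+h$ minus that at $k_1$ equals
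$$h\|\hat\delta\|_F^2+2\sum_{t=k_1+1}^{k_1+h}\mathrm{tr}\big[\hat\delta(\hat g_t\hat g_t^\top-\hat\Sigma_1)\big].$$
W.h.p., for all $h\ge1$, this can be nonpositive only if $\|\sum_{t=k_1+1}^{k_1+h}(f_tf_t^\top-\Gamma(0))\|\ge chd_1$.

By Theorem 1 of Móricz (1976), a fourth moment bound $C|\mathcal I|^2$ for the sums over all intervals extends, with a larger constant, to the maximal partial sum within $\mathcal I$. Splitting $h\ge h_0$ into dyadic ranges bounds the probability of the last event for some such $h$ by $C(h_0d_1^2)^{-2}$. Dates to the left of $k_1$ are treated in the same way. ∎

For $\lambda\ge0$ and a finitely supported sequence $x$ in $\mathbb R^r$, define
$$|x|_\lambda^2=\sup_a\Big\{2\sum_ta_t^\top x_t-\mathrm{Var}\Big(\sum_ta_t^\top f_t\Big)-\lambda\sum_t\|a_t\|^2\Big\},\tag{A.4}$$
where $a$ ranges over finitely supported sequences.

**Lemma A.4.** *(a) For $\lambda>0$, we have $|w\mathbf 1_t|_\lambda^2=(2\pi)^{-1}\int w^\top(S(\theta)+\lambda I)^{-1}w\,d\theta$. As $\lambda\downarrow0$, this increases to $|w\mathbf 1_t|_0^2$. The limit is $w^\top\Omega^+w$ if $w\in\mathrm{col}(\Omega)$, and is infinite otherwise.*

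*(b) Let $\mathrm{col}(D)\not\subset\mathrm{col}(\Omega)$, $h\ge1$ and $x_t=Df_t\,\mathbb I_{\{1\le t\le h\}}$. Then $|x|_0=\infty$ almost surely.*

*Proof.* For $\lambda>0$, the supremum in (A.4) is the quadratic form of the inverse of the covariance operator plus $\lambda I$ on $\ell^2$. Parseval's identity gives the integral. Exchanging the suprema over $a$ and $\lambda$ gives the limit. If $a_t$ is held fixed, the infimum of the variance over the other coordinates is $a_t^\top\Omega a_t$. Thus $|w\mathbf 1_t|_0^2=\sup_{a_t}\{2a_t^\top w-a_t^\top\Omega a_t\}$, which proves (a).

For (b), let $\mathcal M$ consist of the sequences $x'$ supported on $\{1,\dots,h\}$ with $|x'|_0<\infty$. Finiteness means that $|\sum a_t^\top x'_t|$ is bounded by a multiple of the standard deviation of $\sum a_t^\top f_t$. Hence $\mathcal M$ is a linear space.

The columns of the $C_i$ span $\mathbb R^r$, so there is a least $i_0$ with $\mathrm{col}(DC_{i_0})\not\subset\mathrm{col}(\Omega)$. Choose a column of $DC_{i_0}$ outside $\mathrm{col}(\Omega)$. Let $x'$ be the sequence of coefficients with which the corresponding coordinate of $u_{h-i_0}$ enters $x$. By minimality, $x'_t\in\mathrm{col}(\Omega)$ for $t<h$, whereas $x'_h\notin\mathrm{col}(\Omega)$. Part (a) and linearity give $x'\notin\mathcal M$.

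Take a linear functional that vanishes on $\mathcal M$ but not at $x'$. Its value at $x$ is a linear form in the innovations with a nonzero coefficient, so it has a density. Hence $x\notin\mathcal M$ almost surely. ∎

In the Gaussian benchmark, the series
$$y_t=\Lambda^\top X_t/N=g_t+N^{-1/2}\varepsilon_t,\qquad1\le t\le T,$$
with independent standard Gaussian $\varepsilon_t$, is sufficient for $k$. We identify $\mathsf P_k$ with its law and allow randomised estimators.

For a rescaling, put $k^\circ=\lfloor T/2\rfloor$. Let $v_s=u_s$ for $s\le k^\circ$ and $v_s=(1+\kappa)u_s$ for $s>k^\circ$. For $k\le k^\circ$, let $\mathsf P'_k$ be the law of
$$y_t=\sum_{i\ge0}C_iv_{t-i}+\kappa\chi_t^{(k)}+N^{-1/2}\varepsilon_t,\qquad\chi_t^{(k)}=\mathbb I_{\{t>k\}}\sum_{s\le k}C_{t-s}v_s.\tag{A.5}$$

**Lemma A.5.** *Let $\ell=o(\min(\kappa^{-2},T))$ be a positive integer. Suppose that there are a law $\mathsf Q$ and nonempty sets of dates $\mathcal C_i\subset(k^\circ-4i\ell,\ k^\circ-4i\ell+\ell]$ such that, for every fixed $i\ge1$,*
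$$\mathrm{TV}\Big(|\mathcal C_i|^{-1}\sum_{k\in\mathcal C_i}\mathsf P'_k,\ \mathsf Q\Big)\to0.$$
*Then (8) holds for every estimator.*

*Proof.* If $v$ changed scale at $k$ instead of $k^\circ$, then (A.5) would have law $\mathsf P_k$. The two laws of $v$ differ only at $k^\circ-k$ dates. By Pinsker's inequality, $\mathrm{TV}(\mathsf P_k,\mathsf P'_k)\le C\kappa\sqrt{i\ell}\to0$ uniformly on $\mathcal C_i$.

Fix $\nu$. The events $\{\mathrm{dist}(\hat k,\mathcal C_i)\le\ell\}$, $1\le i\le\nu$, are disjoint, so one of them has $\mathsf Q$-probability at most $1/\nu$. Averaging over the corresponding $\mathcal C_i$, which lies in $\mathcal K_T$ for large $T$, bounds the left side of (8) by $1/\nu+o(1)$. Since $\nu$ is arbitrary, (8) follows. ∎

### A.2 Proof of Theorem 1

Let $k=\lceil T/4\rceil$ and $\lambda=1/(2c_0^2N)$. Let $\Sigma$ be the covariance of $(f_1,\dots,f_T)$ plus $\lambda I$. Let $D_l$ be block diagonal, with blocks $I$ up to date $l$ and $B$ afterwards. Under $\mathsf P_l$, $y$ has the law of $D_lZ+\eta_l$, with independent
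$$Z\sim\mathcal N(0,\Sigma),\qquad\eta_l\sim\mathcal N(0,\ N^{-1}I-\lambda D_lD_l^\top).$$
By data processing, $\mathrm{KL}(\mathsf P_k,\mathsf P_{k+h})$ is at most the sum of the divergences for these two components.

The covariances of $\eta_k$ and $\eta_{k+h}$ have eigenvalues in $[1/(2N),1/N]$. They differ in $h$ blocks, by at most $C\|B-I\|/N$ in each. Their divergence is thus at most $Ch\|B-I\|^2$.

Write $D_{k+h}^{-1}D_k=I+\Delta$, where $\Delta$ has $h$ diagonal blocks $B-I$ and is zero elsewhere. The divergence between $D_kZ$ and $D_{k+h}Z$ equals
$$\tfrac12\mathrm{tr}(\Sigma^{-1}\Delta\Sigma\Delta^\top)+h\{\mathrm{tr}(B-I)-\log|\det B|\}.$$
The expression in braces is at most $C\|B-I\|^2$, by Taylor expansion near $I$ and compactness elsewhere. The first term is at most $C\,\mathrm{tr}(\Delta^\top\Sigma^{-1}\Delta)$, because $\|\Sigma\|\le C$.

The form $x^\top\Sigma^{-1}x$ is the supremum (A.4) restricted to $a$ supported on $[1,T]$, so it is at most $|x|_\lambda^2$. Apply Lemma A.4(a) to the columns of $\Delta$. Since $(S+\lambda I)^{-1}\preceq2c_0^2(S+N^{-1}I)^{-1}$, we get $\mathrm{tr}(\Delta^\top\Sigma^{-1}\Delta)\le ChJ_N(B)$. As $S$ is bounded, $\|B-I\|^2\le CJ_N(B)$. Hence $\mathrm{KL}(\mathsf P_k,\mathsf P_{k+h})\le c_1hJ_N(B)$.

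For any event $\mathcal A$, we have $\mathsf P(\mathcal A)+\mathsf Q(\mathcal A^c)\ge\frac12e^{-\mathrm{KL}(\mathsf P,\mathsf Q)}$ (Tsybakov, 2009, Lemma 2.6). Taking $\mathcal A=\{|\hat k-k|\ge h/2\}$ proves the first claim. The second follows from Lemma A.4(a), applied to the columns of $B-I$. ∎

### A.3 Proof of Theorem 2

Fix $j$ and write $k=k_j$, $B=B_j$, $M=HA_{j-1}$ and $K=MBM^{-1}$. Up to $\xi_t$, the series $\hat g_t$ equals $Mf_t$ on the segment before $k$ and $KMf_t$ on the segment after it.

*Step 1: estimation of $K$.* Each sample autocovariance differs from its version on the true segment by $O_P(p)$ summands, of size $O_P(\log T)$ each. Lemma A.1(a) and (A.3) therefore give
$$\max_{0\le h\le2p}\|\hat\Gamma_-(h)-M\Gamma(h)M^\top\|=O_P(T^{-1/4}\log T),$$
and the same holds for $\hat\Gamma_+$ with $MB$ in place of $M$. W.h.p., $K$ satisfies (4), and the constraint at $h=0$ confines all feasible matrices to a fixed ball.

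Choose $h_0$ such that $\Gamma(0),\dots,\Gamma(h_0)$ span all $\Gamma(h)$, $h\ge0$. Define
$$\varphi(B')=\max_{0\le h\le h_0}\|B'\Gamma(h)B'^\top-B\Gamma(h)B^\top\|_F+\max(\mathrm{tr}B-\mathrm{tr}B',0).$$
Its first term vanishes exactly on $B\mathcal G$. By Assumption 5, its only zero is $B$.

We use the Łojasiewicz inequality (Bochnak, Coste and Roy, 1998, Corollary 2.6.7). It states that if $\varphi$ and $\psi$ are continuous semi-algebraic functions on a compact semi-algebraic set, and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|^\alpha\le C|\varphi|$ for some positive integer $\alpha$. Take $\psi(B')=\|B'-B\|_F$ on a fixed ball. W.h.p. $\mathrm{tr}\hat K\ge\mathrm{tr}K$, so $\varphi(M^{-1}\hat KM)\le CT^{-1/5}$. Hence $\|\hat K-K\|\le CT^{-c}$ w.h.p.

*Step 2: an ideal criterion.* Since $\tilde k_j-k=O_P(1)$, it suffices to work on the event $\tilde k_j=k+a$ for each fixed integer $a$. There the window is the deterministic interval $\mathcal I=(k+a-p,k+a+p]$. Expectations below are unconditional.

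Let $F$ stack the $f_t$, $t\in\mathcal I$, and let $\Sigma=\mathrm{Cov}(F)+p^{-1}I\otimes\Gamma(0)$. Define
$$x_t^{(l)}=(B-I)f_t\,\mathbb I_{\{k<t\le l\}}+(B^{-1}-I)f_t\,\mathbb I_{\{l<t\le k\}}.$$
By Step 1 and Lemma A.2, uniformly in $l$,
$$Z(l)=(I\otimes M)(F+x^{(l)})+O_P(T^{-c}),\qquad\hat\Sigma=(I\otimes M)\Sigma(I\otimes M)^\top+O_P(T^{-c}).$$
Also $\|\Sigma^{-1}\|\le Cp$ and $\max_l\|F+x^{(l)}\|=O_P(\sqrt p)$. Thus the first term of (5) equals $Q(l)+o_P(1)$ uniformly in $l$, where $Q(l)=\|\Sigma^{-1/2}(F+x^{(l)})\|^2$.

*Step 3: comparison of dates.* Consider the vectors supported on $\mathcal I\cap(k-h,k+h]$, and let $\Pi_h$ project orthogonally onto their image under $\Sigma^{-1/2}$. Put
$$V_h=\|\Pi_h\Sigma^{-1/2}F\|^2,\qquad q_l=\|\Sigma^{-1/2}x^{(l)}\|^2.$$
The variable $V_h$ is nondecreasing in $h$. Since $\mathrm{Cov}(F)\preceq\Sigma$, we have $\mathsf EV_h\le2rh$. For $h=|l-k|$, the Cauchy–Schwarz inequality gives
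$$Q(l)-Q(k)\ge q_l-2\sqrt{q_lV_h}\ge q_l/2-2V_h.\tag{A.6}$$

Markov's inequality on dyadic ranges yields
$$\mathsf P(V_h>h^2/16\text{ for some }h\ge h_1)\le C/h_1.$$
If $h\ge4|a|$, the penalty in (5) at $l$ exceeds that at $k$ by at least $h^2/2$. For $h_1\ge\max(4|a|,1)$, it follows that
$$\mathsf P(|\hat k_j-k|\ge h_1,\ \tilde k_j=k+a)\le C/h_1+o(1).$$
This proves (a).

For (b), it remains to exclude each fixed value $l-k\ne0$. By stationarity, shift $k$ to zero. Then $q_l$ is the supremum (A.4) for $x^{(l)}$, restricted to sequences supported on $\mathcal I$, with the last term replaced by $p^{-1}\sum_ta_t^\top\Gamma(0)a_t$. As $p\to\infty$, it increases to $|x^{(l)}|_0^2$.

Since $\mathrm{col}(B^{-1}-I)=\mathrm{col}(B-I)$, condition (2) and Lemma A.4(b) show that this limit is infinite almost surely. As $V_h=O_P(1)$, (A.6) gives $Q(l)-Q(k)\to\infty$ in probability. The difference of the penalties is bounded, so $l$ is excluded w.h.p. ∎

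### A.4 Proof of Theorem 4

*Proof of (a).* Absorb $A_0$ into $H$, so that $g_t=(1+\kappa\mathbb I_{\{t>k\}})f_t$. For a deterministic $s\in\mathcal N$, $b\in\{n,2n\}$ and $i\in\{0,1\}$, put $\phi_t=(t-s)^iW((t-s)/b)$.

Write $\nabla_*\phi_t=\phi_t-\phi_{t+1}$. Smoothness of $W$ gives $|\nabla_*^j\phi_t|\le Cn^{i-j}$ for $0\le j\le m$. Summation by parts gives $\sum_t\phi_tf_t=\sum_t(\nabla_*^m\phi_t)\zeta_t$ and
$$\sum_{t>k}\phi_tf_t=-\sum_{j=0}^{m-1}(\nabla_*^j\phi_{k+1})\,\nabla^{m-1-j}\zeta_k+\sum_{t>k}(\nabla_*^m\phi_t)\zeta_t.\tag{A.7}$$
We have $\|\nabla_*^m\phi\|+N^{-1/2}\|\phi\|\le Cn^{i+1/2-m}$. By sub-Gaussianity and Lemma A.2(b), for any deterministic range of summation,
$$\Big|\sum(\nabla_*^m\phi_t)\zeta_t\Big|+\Big|\sum\phi_t\xi_t\Big|=O_P(n^{i+1/2-m}).\tag{A.8}$$
With an additional factor $\sqrt{\log T}$, this holds uniformly over $s\in\mathcal N$.

*Step 1: $\tilde k-k=o_P(L)$.* For $m=1$, this follows from Lemma A.3, because $\kappa^{-2}=o(N^{1/6})$ and $N\le T$.

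Let $m\ge2$ and $\mu=-\nabla^{m-1}\zeta_k$. This variable has a fixed continuous law, so $1/\mu=O_P(1)$. Since $n^{1-m}=o(\kappa)$, (A.7) and (A.8) give
$$M_i(s,b)=H\kappa\{\mu\phi_{k+1}+o_P(n^{i-1/2})\}.\tag{A.9}$$
For $i=0$, the remainder in braces is $o_P(1)$ uniformly over the grid. When $b=n$, some grid point has $\phi_{k+1}=1$, and all grid points farther than $2n$ from $k+1$ have $\phi_{k+1}=0$. Hence $|s_1-k-1|\le2n$ w.h.p.

There are at most five such grid points, so (A.9) applies at $s_1$. With $b=2n$, we have $\phi_{k+1}=(k+1-s_1)^i$. Taking the ratio yields $\tilde k=k+1+o_P(\sqrt n)$.

*Step 2: the criterion at the true date.* By Lemmas A.1(a) and A.2(a),
$$\hat K=1+\kappa+O_P(\varrho+T^{-1/2})=1+\kappa+o_P(n^{1/2-m}).$$
In particular, $\hat K-1=\kappa(1+o_P(1))$. By Step 1, $s_2$ takes one of at most two deterministic values w.h.p. With $\phi_t=W((t-s_2)/n)$,
$$U(k)=H\sum_t\phi_tf_t+H\Big(\frac{1+\kappa}{\hat K}-1\Big)\sum_{t>k}\phi_tf_t+\sum_{t\le k}\phi_t\xi_t+\frac1{\hat K}\sum_{t>k}\phi_t\xi_t.$$
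The sum $\sum_{t>k}\phi_tf_t$ is $O_P(1)$ by (A.7). Hence (A.8) gives $U(k)=O_P(n^{1/2-m})=o_P(\kappa/L)$.

*Step 3: the other dates.* W.h.p., $k$ is a candidate, all candidates lie within $2L$ of $k$, and $\phi_t=1$ on this range. Let $\mathcal I_l=(\min(k,l),\max(k,l)]$. Then, w.h.p.,
$$|U(l)-U(k)|=|1-\hat K^{-1}|\,\Big|\sum_{t\in\mathcal I_l}\hat g_t\Big|\ge c\kappa\Big(\Big|\sum_{t\in\mathcal I_l}f_t\Big|-CL\varrho\Big).$$
Fix $\epsilon>0$. By Lemma A.1(b) and a union bound, with probability at least $1-C\epsilon$, we have $|\sum_{t\in\mathcal I_l}f_t|\ge\epsilon/L$ for all $0<|l-k|\le2L$. Also $L^2\varrho\to0$.

Thus, with probability at least $1-C\epsilon-o(1)$, every candidate $l\ne k$ satisfies $|U(l)-U(k)|\ge c\epsilon\kappa/L>2|U(k)|$. This implies $|U(l)|>|U(k)|$. Letting $\epsilon\downarrow0$ completes the proof. ∎

*Proof of (b).* Since $L=o(\min(\kappa^{-2},T))$, we may assume that $\ell$ is an integer with $\ell\ge L$. We apply Lemma A.5, with $\mathcal C_i$ the multiples of $m$ in the prescribed interval. Then $|\mathcal C_i|\ge cL$.

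In (A.5), the first term is $\nabla^mv_t$, and $\chi^{(k)}$ is supported on $(k,k+m]$. Summing the coefficients of $(1-z)^m$ gives
$$\mu_k:=\sum_t\chi_t^{(k)}=-\nabla^{m-1}v_k.$$
The variables $\mu_k$, $k\in\mathcal C_i$, are i.i.d. centred Gaussian with a fixed positive variance.

*Step 1: the cost of a shift.* Let $x$ be supported on $(k,k+h]$, and let $\psi$ be finitely supported in $(k,\infty)$. Adding $\kappa x$ to $y$ amounts to adding $\kappa\psi$ to $v$ and $\kappa\sqrt N(x-\nabla^m\psi)$ to $\varepsilon$. Given $\{v_s:s\le k\}$, all the affected variables are independent Gaussians with variance at least one. After standardisation, the shift has norm at most $\kappa\,\mathcal E(x)$, where
$$\mathcal E(x)^2=\|\psi\|^2+N\|x-\nabla^m\psi\|^2.$$
We claim that $\psi$ can be chosen so that
$$\mathcal E(x)\le C\|x\|_1\times\begin{cases}n^{m-1/2}&\text{if }h\le n,\\hn^{m-3/2}&\text{if }h\le n,\ m\ge2\text{ and }\sum_tx_t=0,\\\sqrt h&\text{if }m=1\text{ and }\sum_tx_t=0.\end{cases}\tag{A.10}$$

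Let $\pi$ be the $m$-fold cumulative sum of $x$, so that $\nabla^m\pi=x$ and $\pi_t=0$ for $t\le k$. In the third case, $\pi$ is supported on $(k,k+h]$ and bounded by $\|x\|_1$, and we take $\psi=\pi$.

Put $A=\|x\|_1$ in the first case and $A=h\|x\|_1/n$ in the second. In the second case, the first cumulative sum of $x$ is supported on $(k,k+h]$ and has $\ell^1$-norm at most $h\|x\|_1$. Repeated summation shows in both cases that $|\pi_t|\le CAn^{m-1}$ for $t\le k+3n$, and that
$$|\nabla^j\pi_t|\le CAn^{m-1-j}\qquad\text{for }k+n<t\le k+3n,\ 0\le j\le m.$$
Take $\psi_t=\pi_tW_t$ with $W_t=W((t-k)/n)$. Then $x-\nabla^m\psi$ vanishes outside $(k+n,k+2n+m]$. On that interval, $x_t=0$ and
$$|\nabla^m\psi_t|=\Big|\sum_{j=0}^m\binom mj(\nabla^j\pi_t)(\nabla^{m-j}W_{t-j})\Big|\le CA/n.$$
Therefore $\mathcal E(x)^2\le CA^2(n^{2m-1}+N/n)\le CA^2n^{2m-1}$, which proves (A.10).

*Step 2: moving the transient to a common date.* Let $\mathsf P''_k$ be the law of
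$$y=\nabla^mv+\kappa\mu_k\mathbf 1_{k^\circ+1}+N^{-1/2}\varepsilon.\tag{A.11}$$
The sequence $x=\chi^{(k)}-\mu_k\mathbf 1_{k^\circ+1}$ is determined by $\{v_s:s\le k\}$, sums to zero and satisfies $\mathsf E\|x\|_1\le C$. For $k\in\mathcal C_i$ and large $T$, it is supported on $(k,k+h]$ with $h\le4i\ell$.

Shifting a standard Gaussian vector changes its law in total variation by at most the norm of the shift. By (A.10), $\mathrm{TV}(\mathsf P'_k,\mathsf P''_k)$ is at most $C\kappa\sqrt{i\ell}$ if $m=1$, and at most $Ci\kappa n^{m-1}$ if $m\ge2$. Both bounds tend to zero.

*Step 3: averaging over dates.* Let $\mathsf Q$ be the law of (A.11) with $\mu_k$ replaced by a copy $\mu$ that is independent of $(v,\varepsilon)$. Condition on $\{v_s:s\le k^\circ\}$ and apply Step 1 to $x=\mathbf 1_{k^\circ+1}$. Under $\mathsf P''_k$ and $\mathsf Q$, the data are the same function of a standard Gaussian vector, shifted by $\mu_k\mathbf a$ and $\mu\mathbf a$ respectively. Here $\mathbf a$ is deterministic, and
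$$\sigma^{-1}:=\|\mathbf a\|\le C\kappa n^{m-1/2}=o(L).$$

Only the coordinate along $\mathbf a$ matters. Let $\varphi_\sigma$ be the $\mathcal N(0,\sigma^2)$ density. The distance between the average of the $\mathsf P''_k$ and $\mathsf Q$ is at most
$$\mathsf E\int\Big|\frac1{|\mathcal C_i|}\sum_{k\in\mathcal C_i}\varphi_\sigma(z-\mu_k)-\mathsf E\varphi_\sigma(z-\mu)\Big|\,dz\le\int\Big(\frac{\mathsf E\varphi_\sigma^2(z-\mu)}{|\mathcal C_i|}\Big)^{1/2}dz.$$
We have $\mathsf E\varphi_\sigma^2(z-\mu)=\varphi_\tau(z)/(2\sqrt\pi\sigma)$, where $\tau^2=\mathrm{Var}(\mu)+\sigma^2/2$. The right side is therefore at most $C\{(1+\sigma^{-1})/L\}^{1/2}\to0$. Lemma A.5 now gives (8). ∎

### A.5 Proof of Theorem 5

*Proof of (a).* By Assumption 4, $T^{2/5}\kappa^2\to0$, so we may assume that $\ell$ is an integer with $\ell\ge T^{2/5}$. Let $b=\lfloor T^{1/5}\rfloor$, and let $\mathcal C_i$ consist of $b$ dates spaced $b$ apart. Let $\mathsf Q$ be the law of (A.5) without the term $\kappa\chi^{(k)}$.

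Given $v$, the law $\mathsf P'_k$ arises from $\mathsf Q$ by shifting $\varepsilon$ by $\beta_k=\sqrt N\kappa\chi^{(k)}$. Assumption 1 gives
$$\mathsf E\|\beta_k\|^2\le N\kappa^2\sum_hh\|C_h\|_F^2=o(\log b),\qquad\mathsf E\sum_{t>k+b}\|\beta_{k,t}\|^2\le\frac{N\kappa^2}b\sum_hh^2\|C_h\|_F^2\to0.$$
Let $\bar\beta_k$ be the restriction of $\beta_k$ to $(k,k+b]$ if $\|\beta_k\|^2\le\frac12\log b$, and zero otherwise. By these bounds and Markov's inequality, replacing $\beta_k$ by $\bar\beta_k$ changes $\mathsf P'_k$ by $o(1)$ in total variation, uniformly in $k$.

The $\bar\beta_k$, $k\in\mathcal C_i$, have disjoint supports. Given $v$, the $\chi^2$-divergence of the mixture of the $\mathcal N(\bar\beta_k,I)$ from $\mathcal N(0,I)$ is therefore
$$b^{-2}\sum_{k,l\in\mathcal C_i}\big(e^{\bar\beta_k^\top\bar\beta_l}-1\big)=b^{-2}\sum_{k\in\mathcal C_i}\big(e^{\|\bar\beta_k\|^2}-1\big)\le b^{-1/2}.$$
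Total variation is at most the square root of this divergence, so Lemma A.5 applies. ∎

*Proof of (b).* Let $F_t=(f_t^\top,\dots,f_{t-p_0}^\top)^\top$, with covariance $\Psi$, and let $\Pi$ project orthogonally onto $\ker\Psi$. Then $\Pi F_t=0$ almost surely. By Lemma A.1(a) and $\gamma/\log T\to\infty$, w.h.p.,
$$\tfrac12\Psi\preceq\frac1\gamma\sum_{t=k-\gamma+1}^kF_tF_t^\top\preceq2\Psi\qquad\text{for all }\gamma+p_0\le k\le T.$$
We work on this event and on that of Lemma A.2(a).

Let $k_j+\gamma+p_0\le k\le\min(k_{j+1},T-1)$, and put $\mathbf M=I\otimes HA_j$. Then $\|\mathbf M^{-1}Y_t-F_t\|\le C\varrho$ for $k-\gamma<t\le k$. For any vector $a$, the root mean squares of $a^\top Y_t$ and $a^\top\mathbf MF_t$ over this window thus differ by at most $C\varrho\|a\|$.

It follows that the matrix inverted in (7) lies between constant multiples of $\mathbf M(I-\Pi+\varrho^2\Pi)\mathbf M^\top$. With $\bar Y=\mathbf M^{-1}Y_{k+1}$, we obtain, uniformly in $k$,
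$$\mathcal T(k)\asymp\frac{\|(I-\Pi)\bar Y\|+\varrho^{-1}\|\Pi\bar Y\|}{1+\|\bar Y\|}.\tag{A.12}$$
If $k<k_{j+1}$, then $\|\Pi\bar Y\|\le C\varrho$. Hence $\mathcal T(k)\le C<\omega_T$ for large $T$.

Now let $k=k_{j+1}$ with $j<R$, and put $w=(B_{j+1}-I)f_{k+1}$. Then
$$\bar Y=F_{k+1}+(w^\top,0,\dots,0)^\top+O(\varrho).$$
By the definition of $\Pi_0$, there is a fixed linear map sending each $a\in\mathrm{col}(\Pi_0)$ to an element of $\ker\Psi$ with first block $a$. Taking $a=\Pi_0w$ gives $\|\Pi(w^\top,0,\dots,0)^\top\|\ge c\|\Pi_0w\|$.

By Lemma A.1(b), $\|\Pi_0(B_{j+1}-I)\|/\|\Pi_0w\|=O_P(1)$. Also $\|\bar Y\|=O_P(1)$. Thus (A.12) and the condition on the changes give $\mathcal T(k_{j+1})/\omega_T\to\infty$ in probability. Since $R$ is fixed, induction on $j$ shows that w.h.p. the procedure returns $k_1,\dots,k_R$ and then stops. ∎
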